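# Consistent and Coherent Learning with Deadlines and Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is consistent with δ-delay if each of its hypotheses reproduces all data received, except possibly the δ most recent ones. Akama and Zeugmann proved that each of the three standard models of consistent learning gains power whenever δ is incremented.

Here every datum gets a deadline of its own, which may be infinite, and the competing learner may consult an oracle.

There are three groups of results. First, we characterize consistent learning by total strategies in terms of complexity, which solves the problem left open by Akama and Zeugmann. Second, for any two models, any two deadline functions and any oracle, we determine whether the first learning type is contained in the second one equipped with the oracle. Deadlines that are earlier on an infinite set, however sparse, are compensated by exactly the high oracles. These already make the class of all recursive functions learnable. The gap between partial and total strategies is closed by exactly the oracles that are high or of PA degree. All separations hold against finite teams, and the classification is also carried out for predicates. Finally, these results are extended to coherent learning with an arbitrary recursive schedule of tests.

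*Key words:* Inductive inference, consistency, coherence, characterizations, high degrees, PA degrees

## 1 Introduction

In the model of inductive inference due to Gold [9], a learner reads the values $f(0),f(1),\dots$ of a recursive function and must settle on a program for $f$. The learner is *consistent* if every program it proposes reproduces the values read so far. This requirement is known to reduce learning power (cf. Barzdin [3], Blum and Blum [4]). The surveys [19,20] describe the work that followed this discovery.

Three versions of consistency are in common use. In $\mathcal{CONS}$ (Barzdin [3]) the strategy has to be defined and consistent only on data from the target class. In $\mathcal{R}\text{-}\mathcal{CONS}$ (Jantke and Beick [10]) it must in addition be total. In $\mathcal{T}\text{-}\mathcal{CONS}$ (Wiehagen and Liepe [17]) it must be consistent on all inputs.

Akama and Zeugmann [2] exempted the last $\delta$ data from the consistency demand. They proved that all three models form strict hierarchies in $\delta$, and even that $\mathcal{T}\text{-}\mathcal{CONS}^{\delta+1}\not\subseteq\mathcal{CONS}^{\delta}$. They also showed that no constant delay bridges the gaps between the models, and that consistency is equivalent to *coherence*, where only one datum is tested at each step.

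In their classroom picture, a student has $\delta$ further lectures in which to master each lecture. How much is such an extension worth? The teacher might grant it for a few lectures only. Students who are refused it might form a team, or consult an expert. We ask exactly when such measures make up for the lost time.

Formally, we require $f(x)$ to be reproduced from step $\tau(x)$ on, where $\tau(x)=\infty$ is allowed. The $\delta$-delay is the case $\tau(x)=x+\delta$. The expert is an oracle, and a team corresponds to a finite union of learnable classes.

The closest later work is by Case and Kötzing [6], who extended many theorems of [2] to dynamically computed delays. Their learner determines each delay by a countdown, for instance in a system of ordinal notations. In our setting the deadline of each datum is prescribed. The two settings share the constant delays, and we do not treat transfinite countdowns.

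As for oracles, Adleman and Blum [1] showed that the class of all recursive functions is learnable in the limit with oracle $A$ if and only if $A$ is high (see also Fortnow *et al.* [7]). Gao and Stephan [8] studied oracles, including those of PA degree, for consistent *partial* learning. We know of no earlier determination of the oracles that collapse the separations of [2], even for constant delays.

Our results are as follows. First, we characterize $\mathcal{R}\text{-}\mathcal{CONS}^{\delta}$ in terms of complexity (Theorem 7). This is the open problem of [2, Section 6].

Second, our main theorem (Theorem 8) replaces the hierarchy theorems by a criterion that is necessary and sufficient. If infinitely many data have a finite deadline in the second type, then the oracles for which an inclusion holds always form one of three families: all oracles, the high ones, or those that are high or of PA degree. In particular, one extra step at infinitely many arguments cannot be matched by any finite team of learners with a non-high oracle. Theorem 9 is the corresponding classification for predicates. It shows that two of the three hierarchies remain strict there, although the third is known to collapse.

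Finally, the power of coherent learning with an arbitrary recursive schedule depends only on the first time each datum is tested (Theorem 23). So the classification covers all these types as well.

Section 2 fixes notation and collects the results we quote. Section 3 contains the characterization, Section 4 the hierarchy results, and Section 5 the treatment of coherence. Section 6 gives a summary and open problems.

## 2 Preliminaries

We use the notation of Rogers [15] and of [2]. By $\mathcal P$, $\mathcal R$ and $\mathcal R_{\{0,1\}}$ we denote the partial recursive functions, the recursive functions and the recursive predicates over $\mathbb N=\{0,1,\dots\}$, respectively. Finite sequences are identified with their codes, and $|\alpha|$ is the length of $\alpha$. We write $f^n=(f(0),\dots,f(n))$ and $[\mathcal U]=\{f^n\mid f\in\mathcal U,\ n\in\mathbb N\}$. A recursive pairing bijection is denoted by $\langle\cdot,\cdot\rangle$. "Almost all" means all but finitely many, and $\le^*$ and $\subseteq^*$ denote $\le$ and $\subseteq$ up to finitely many exceptions.

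Fix a complexity measure $(\varphi,\Phi)$ in the sense of Blum [5]. Thus $\varphi$ is a Gödel numbering, $\Phi_i(x)$ is defined exactly when $\varphi_i(x)$ is, and "$\Phi_i(x)=y$" is decidable. In inequalities an undefined $\Phi_i(x)$ counts as $\infty$. A program $i$ is *correct at $x$* for $f$ if $\varphi_i(x)$ is defined and equals $f(x)$.

We fix two recursive functions $aux$ and $pat$. The program $aux(\alpha)$ computes $\alpha0^\infty$. The program $pat(\alpha,i)$ computes $\alpha(x)$ for $x<|\alpha|$ and $\varphi_i(x)$ for $x\ge|\alpha|$.

**Definition 1 (Gold [9])** *A strategy is a partial map from finite sequences to programs. A strategy $S$* learns *$f$ if $S(f^n)$ is defined for all $n$ and there is an $i$ with $\varphi_i=f$ and $S(f^n)=i$ for almost all $n$. The family $\mathcal{LIM}$ consists of the classes $\mathcal U\subseteq\mathcal R$ all of whose members are learned by one partial recursive strategy.*

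**Definition 2** *A* deadline function *is a map $\tau\colon\mathbb N\to\mathbb N\cup\{\infty\}$ such that $\tau(x)\ge x$ for all $x$ and "$\tau(x)\le n$" is decidable. We set $dom(\tau)=\{x\mid\tau(x)<\infty\}$. A strategy $S$* meets $\tau$ on $f^n$ *if $S(f^n)$ is defined and is correct for $f$ at every $x$ with $\tau(x)\le n$.*

Deadline functions need not be monotone. The set $dom(\tau)$ is recursively enumerable (r.e.). Every r.e. set is of this form, as $\tau(x)=x+\Phi_e(x)$ shows.

**Definition 3** *Let $\tau$ be a deadline function, $A\subseteq\mathbb N$ and $\mathcal U\subseteq\mathcal R$. We write $\mathcal U\in\mathcal P\text{-}\mathcal{CONS}^\tau[A]$ if some partial $A$-recursive strategy $S$ learns every $f\in\mathcal U$ and meets $\tau$ on every $\alpha\in[\mathcal U]$.*

*If $S$ can be chosen total, we write $\mathcal U\in\mathcal R\text{-}\mathcal{CONS}^\tau[A]$. If it can be chosen to meet $\tau$ on all nonempty finite sequences, we write $\mathcal U\in\mathcal T\text{-}\mathcal{CONS}^\tau[A]$.*

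Hypotheses are always ordinary programs without access to $A$. We omit $[A]$ if $A=\emptyset$. The three models are ordered by $\mathcal T<\mathcal R<\mathcal P$, and $X,Y$ range over them. Clearly, $X\le Y$ implies $X\text{-}\mathcal{CONS}^\tau[A]\subseteq Y\text{-}\mathcal{CONS}^\tau[A]$, and all types are closed under subclasses. For $\tau=id+\delta$, that is $\tau(x)=x+\delta$, we obtain the types $\mathcal T\text{-}\mathcal{CONS}^\delta$, $\mathcal R\text{-}\mathcal{CONS}^\delta$ and $\mathcal{CONS}^\delta$ of [2].

A set $A$ is *high* if $\emptyset''\le_T A'$. It has *PA degree* if every $\{0,1\}$-valued partial recursive function has a total $\{0,1\}$-valued $A$-recursive extension. The empty set has neither property, and some sets of PA degree are not high (Jockusch and Soare [12]). Let $Tot=\{e\mid\varphi_e\in\mathcal R\}$. We use the following known results.

**Proposition 4**

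1. *(Gold [9]; cf. [2, Section 2]) Every class in $\mathcal{LIM}$ is learned by a total recursive strategy.*
2. *(Martin [13]) If $A$ is high, there is a total $A$-recursive $h$ with $g\le^*h$ for all $g\in\mathcal R$.*
3. *If $Tot$ is $\Sigma^0_2$ relative to $A$, then $A$ is high.*
4. *(Jockusch [11]) If a uniformly $A$-recursive sequence of total $\{0,1\}$-valued functions contains all recursive predicates, then $A$ is high or has PA degree.*

Assertion (3) follows from Post's theorem, since $Tot$ is $\Pi^0_2$-complete.

The next lemma isolates the patching construction used in [2, Theorem 22].

**Lemma 5** *Let $S$ be a strategy and $k\in\mathbb N$. If $S(f^0),\dots,S(f^n)$ are defined, let $m$ be least such that $\min\{k,n\}\le m\le n$ and $S(f^m)=\dots=S(f^n)$, and put*
$$S'(f^n)=pat(f^m,S(f^m)).$$
*Then $S'$ learns every function that $S$ learns. Moreover, $S'(f^n)$ is correct at $x\le n$ if $x\le k$, or if $S(f^j)$ is correct at $x$ for some $j$ with $x\le j\le n$.*

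*Proof.* If $S$ learns $f$, then $m$ is eventually constant and $S(f^m)$ is then a program for $f$. So $S'$ learns $f$. The patch makes $S'(f^n)$ correct at all $x\le m$, and these include all $x\le\min\{k,n\}$. If $m<x\le j\le n$, then $S(f^j)=S(f^m)$, so $S'(f^n)$ and $S(f^j)$ behave alike at $x$. □

## 3 A Characterization in Terms of Complexity

In this section $\tau\in\mathcal R$ is a nondecreasing deadline function, for example $id+\delta$.

Let $\Omega_\tau$ be the set of partial recursive operators $\mathfrak O$ that use only $f^{\tau(x)}$ to compute $\mathfrak O(f,x)$. We apply operators to total functions only. So we may regard $\mathfrak O$ as a partial recursive function $\mathfrak O(\beta,x)$ on pairs with $|\beta|=\tau(x)+1$. It is *general recursive* if it is defined on all such pairs. Following Blum and Blum [4], let
$$\mathcal C_{\mathfrak O}=\{f\in\mathcal R\mid \text{there is an } i \text{ with } \varphi_i=f \text{ and } \Phi_i(x)\le\mathfrak O(f,x)\text{ for almost all }x\}.$$

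Building on Wiehagen [16], Akama and Zeugmann [2, Theorems 6 and 7] proved that $\mathcal U\in\mathcal{CONS}^\delta$ if and only if $\mathfrak O(\mathcal U)\subseteq\mathcal R$ and $\mathcal U\subseteq\mathcal C_{\mathfrak O}$ for some $\mathfrak O\in\Omega_{id+\delta}$. Admitting only general recursive operators yields $\mathcal T\text{-}\mathcal{CONS}^\delta$. For $\mathcal R\text{-}\mathcal{CONS}^\delta$ one needs a family of operators between these two. The following one works.

**Definition 6** *An operator $\mathfrak O\in\Omega_\tau$ is* fork-bounded *if the following conditions hold.*

1. *The relation "$\mathfrak O(\beta,x)=y$" is decidable.*
2. *There is a general recursive $\mathfrak B\in\Omega_\tau$ such that*
$$\min\{\mathfrak O(f,x),\mathfrak O(g,x)\}\le\mathfrak B(f,x)$$
*whenever $f,g\in\mathcal R$ differ for the first time at $x$ and both values on the left are defined.*

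Condition (1) is Blum's second axiom. Condition (2) says that where two functions part, the smaller of their two complexity bounds can be estimated from either function. Every general recursive operator in $\Omega_\tau$ is fork-bounded, with $\mathfrak B=\mathfrak O$.

**Theorem 7** *Let $\mathcal U\subseteq\mathcal R$. Then $\mathcal U\in\mathcal R\text{-}\mathcal{CONS}^\tau$ if and only if there is a fork-bounded $\mathfrak O\in\Omega_\tau$ such that $\mathfrak O(\mathcal U)\subseteq\mathcal R$ and $\mathcal U\subseteq\mathcal C_{\mathfrak O}$.*

*Proof.* Necessity. Let the total recursive strategy $S$ witness $\mathcal U\in\mathcal R\text{-}\mathcal{CONS}^\tau$. Put $\mathfrak O(f,0)=0$. For $x>0$ let $i=S(f^{x-1})$ and put
$$\mathfrak O(f,x)=\begin{cases}0,&\text{if } S(f^{\tau(x)})\ne i,\\ \Phi_i(x),&\text{if } S(f^{\tau(x)})=i\text{ and }\varphi_i(x)=f(x),\\ \text{undefined},&\text{otherwise.}\end{cases}$$
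Then $\mathfrak O\in\Omega_\tau$. Condition (1) holds because $S$ is total and $\varphi_i(x)$ can be evaluated once $\Phi_i(x)=y$ has been confirmed.

Let $f$ and $g$ differ for the first time at $x>0$. They yield the same $i$, so the second case cannot apply to both. Hence Condition (2) holds with $\mathfrak B=0$.

Let $f\in\mathcal U$. Since $S(f^{\tau(x)})$ is correct at $x$, the third case never applies, and $\mathfrak O(f)\in\mathcal R$. If $i$ is the final hypothesis of $S$ on $f$, then $\mathfrak O(f,x)=\Phi_i(x)$ for almost all $x$. Thus $f\in\mathcal C_{\mathfrak O}$.

Sufficiency. Let $\mathfrak O$ and $\mathfrak B$ be given. A total strategy cannot wait for $\mathfrak O(f,x)$. We therefore let the strategy perform a truncated test, and leave the waiting to its hypothesis.

Call $(\beta,x)$ *cheap* if $\mathfrak O(\beta,x)$ is defined and at most $\mathfrak B(\beta,x)$. This is decidable by Condition (1). Say that $(\beta,x)$ *supports* a pair $(i,k)$ if one of the following holds.

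- (A) $(\beta,x)$ is cheap, $\Phi_i(x)\le\max\{k,\mathfrak O(\beta,x)\}$, and $\varphi_i(x)=\beta(x)$.
- (B) $(\beta,x)$ is not cheap, and $\Phi_i(x)\le\max\{k,\mathfrak B(\beta,x)\}$ implies $\varphi_i(x)=\beta(x)$.

This relation is decidable, too. Call $(\beta,x)$ a *certificate* for $(i,k)$ if it supports $(i,k)$ and $\mathfrak O(\beta,x)$ is defined. The certificates can be enumerated uniformly in $(i,k)$.

*Claim. If $(\beta,x)$ and $(\gamma,x)$ are certificates for $(i,k)$, and $\beta$ and $\gamma$ agree below $x$, then $\beta(x)=\gamma(x)$.*

Suppose that $\beta(x)\neq\gamma(x)$, and let $\mathfrak O(\beta,x)\le\mathfrak O(\gamma,x)$ without loss of generality. Applying Condition (2) to $\beta0^\infty$ and $\gamma0^\infty$ in both orders gives
$$\mathfrak O(\beta,x)\le\mathfrak B(\beta,x)\quad\text{and}\quad\mathfrak O(\beta,x)\le\mathfrak B(\gamma,x).$$
By the first inequality, $(\beta,x)$ is cheap. So (A) yields $\varphi_i(x)=\beta(x)$ and
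$$\Phi_i(x)\le\max\{k,\mathfrak O(\beta,x)\}\le\max\{k,\mathfrak B(\gamma,x)\}.$$
Now $\varphi_i(x)=\gamma(x)$ follows, whether $(\gamma,x)$ satisfies (A) or (B). This contradiction proves the claim.

Define partial recursive functions $\psi_{i,k}$, uniformly in $(i,k)$, as follows. On input $x$, first compute $\psi_{i,k}(0),\dots,\psi_{i,k}(x-1)$. Then search for a certificate $(\beta,x)$ for $(i,k)$ such that $\beta$ starts with these values, and output $\beta(x)$. For $f\in\mathcal U$ we have:
$$\text{if }(f^{\tau(y)},y)\text{ supports }(i,k)\text{ for all }y\le x,\text{ then }\psi_{i,k}(y)=f(y)\text{ for all }y\le x.\tag{1}$$
Indeed, $\mathfrak O(f)$ is total, so these pairs are certificates. By induction, the search at $y$ ends, and by the claim it returns $f(y)$.

On input $f^n$, the strategy $S$ looks for the least $\langle i,k\rangle\le n$ such that $(f^{\tau(x)},x)$ supports $(i,k)$ for all $x$ with $\tau(x)\le n$. If there is one, it outputs the canonical program for $\psi_{i,k}$. Otherwise it outputs $aux(f^n)$.

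The strategy $S$ is total and recursive. Since $\tau$ is nondecreasing, $\{x\mid\tau(x)\le n\}$ is an initial segment of $\mathbb N$. So (1) shows that $S$ meets $\tau$ on $[\mathcal U]$.

Let $f\in\mathcal U$. Since $f\in\mathcal C_{\mathfrak O}$, there are $i,k$ with $\varphi_i=f$ and $\Phi_i(x)\le\max\{k,\mathfrak O(f,x)\}$ for all $x$. This pair is supported by every $(f^{\tau(x)},x)$. Hence $S$ eventually settles on the least pair with that property, and by (1) its final program computes $f$. □

Neither condition of Definition 6 can be dropped. Let a partial strategy $S$ witness $\mathcal U\in\mathcal{CONS}^\delta$. The operator from the necessity part, left undefined where $S$ diverges, still satisfies Condition (2), $\mathfrak O(\mathcal U)\subseteq\mathcal R$ and $\mathcal U\subseteq\mathcal C_{\mathfrak O}$. Adding its own running time to its values gives an operator that satisfies Condition (1) and the last two properties. By [2, Theorem 7], either condition alone therefore characterizes the strictly larger type $\mathcal{CONS}^\delta$.

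## 4 Hierarchy Results

From now on, $\sigma$ and $\tau$ are arbitrary deadline functions. Our main result is the following.

**Theorem 8** *For all $X,Y\in\{\mathcal T,\mathcal R,\mathcal P\}$ and all $A\subseteq\mathbb N$, the following statements are equivalent.*

1. *$X\text{-}\mathcal{CONS}^\sigma\subseteq Y\text{-}\mathcal{CONS}^\tau[A]$.*
2. *Every class in $X\text{-}\mathcal{CONS}^\sigma$ is a finite union of classes in $Y\text{-}\mathcal{CONS}^\tau[A]$.*
3. *At least one of the following holds:*
   - *(a) $dom(\tau)$ is finite;*
   - *(b) $A$ is high;*
   - *(c) $\sigma\le^*\tau$ and $X\le Y$;*
   - *(d) $\sigma\le^*\tau$, $X=\mathcal P$, $Y=\mathcal R$, and $A$ has PA degree.*

For predicates the answer changes in one place.

**Theorem 9** *Restrict Statements (1) and (2) of Theorem 8 to subclasses of $\mathcal R_{\{0,1\}}$. For $X\in\{\mathcal R,\mathcal P\}$ the equivalence holds unchanged. For $X=\mathcal T$ it holds with (c) replaced by $dom(\tau)\subseteq^*dom(\sigma)$.*

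We first prove the inclusions. Then we develop the tools for the separations and construct the separating classes. None of these classes depends on the oracle.

### 4.1 Inclusions

**Lemma 10**

1. *If $\sigma\le^*\tau$, then $X\text{-}\mathcal{CONS}^\sigma\subseteq X\text{-}\mathcal{CONS}^\tau$.*
2. *If $dom(\tau)$ is finite, then $\mathcal T\text{-}\mathcal{CONS}^\tau=\mathcal{LIM}$.*
3. *If $A$ is high, then $\mathcal R\in\mathcal T\text{-}\mathcal{CONS}^\tau[A]$.*
4. *If $A$ has PA degree, then $\mathcal P\text{-}\mathcal{CONS}^\tau\subseteq\mathcal R\text{-}\mathcal{CONS}^\tau[A]$.*
5. *If $dom(\tau)\subseteq^*dom(\sigma)$, then every class of predicates in $\mathcal T\text{-}\mathcal{CONS}^\sigma$ belongs to $\mathcal T\text{-}\mathcal{CONS}^\tau$.*

*Proof.* For (1), choose $k$ with $\sigma(x)\le\tau(x)$ for all $x>k$, and apply Lemma 5 with $j=\sigma(x)$.

For (2), let $\sigma$ be constantly $\infty$. Then $\mathcal T\text{-}\mathcal{CONS}^\sigma=\mathcal{LIM}$ by Proposition 4(1), and $\sigma\le^*\tau$. Now apply (1).

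Assertion (3) is the easy direction of the theorem of Adleman and Blum [1]. Take $h$ from Proposition 4(2). On input $f^n$, find the least $\langle i,k\rangle$ such that $\Phi_i(x)\le\max\{k,h(x)\}$ and $\varphi_i(x)=f(x)$ for all $x\le n$, and output $i$. The search ends, since $i=aux(f^n)$ qualifies with a large $k$. If $f\in\mathcal R$, then some pair qualifies for all $n$, and the strategy settles on the least such pair.

For (4), let $S$ witness $\mathcal U\in\mathcal P\text{-}\mathcal{CONS}^\tau$. If $n\ge1$ and both $S(f^{n-1})$ and $S(f^n)$ are defined, put $q(f^n)=1$ if they differ and $q(f^n)=0$ if they agree. Let $\hat q$ be a total $\{0,1\}$-valued $A$-recursive extension of $q$.

On input $f^n$, let $m$ be the largest number in $\{1,\dots,n\}$ with $\hat q(f^m)=1$, and let $m=0$ if there is none. Output a program that returns $f(x)$ for $x\le m$ and computes $\varphi_{S(f^m)}(x)$ for $x>m$. The s-m-n theorem provides this program from $f^m$ without running $S$, so the new strategy is total. For $f\in\mathcal U$, the number $m$ is the one from Lemma 5 with $k=0$. Hence the new strategy learns $f$ and meets $\tau$ on every $f^n$.

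For (5), let $S$ witness $\mathcal U\in\mathcal T\text{-}\mathcal{CONS}^\sigma$, where $\mathcal U\subseteq\mathcal R_{\{0,1\}}$. The function
$$h(x)=\max\{\Phi_{S(\beta)}(x)\mid\beta\in\{0,1\}^{\sigma(x)+1}\}$$
is partial recursive and defined on $dom(\sigma)$. Let $k$ bound $dom(\tau)\setminus dom(\sigma)$.

On input $f^n$, compute $m$ as in Lemma 5 and put $i=S(f^m)$. Every $x>m$ with $\tau(x)\le n$ exceeds $k$, and so lies in $dom(\sigma)$. For each such $x$, test whether $\Phi_i(x)\le h(x)$ and $\varphi_i(x)=f(x)$. Output $pat(f^m,i)$ if all tests succeed, and $aux(f^n)$ otherwise. This strategy meets $\tau$ on all inputs.

Let $f\in\mathcal U$ and let $n$ be large. Then $m$ has its final value, $\varphi_i=f$, and $S(f^{\sigma(x)})=i$ for all $x>m$ in $dom(\sigma)$. So all tests succeed, and the strategy learns $f$. □

### 4.2 Tools for the Separations

The first lemma deals with finite unions.

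**Lemma 11** *Let $\mathcal U\neq\emptyset$ be the union of $\mathcal U_1,\dots,\mathcal U_r$, and let $S_j$ witness $\mathcal U_j\in Y\text{-}\mathcal{CONS}^\tau[A]$. Then there are $\rho\in[\mathcal U]$ and $\mathcal S\subseteq\{S_1,\dots,S_r\}$ such that*

1. *every $S\in\mathcal S$ meets $\tau$ on every $\alpha\in[\mathcal U]$ extending $\rho$;*
2. *every $f\in\mathcal U$ extending $\rho$ is learned by some $S\in\mathcal S$.*

*Proof.* Let $J(\alpha)=\{j\mid\alpha\in[\mathcal U_j]\}$, and choose $\rho\in[\mathcal U]$ with $J(\rho)$ of least cardinality. If $\alpha\in[\mathcal U]$ extends $\rho$, then $J(\alpha)\subseteq J(\rho)$, and hence $J(\alpha)=J(\rho)$. Take $\mathcal S=\{S_j\mid j\in J(\rho)\}$. □

Next we need predicates that are hard almost everywhere. The construction goes back to Rabin [14] and Blum [5]. We prove it in the form needed here, where the bounds may be partial.

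**Lemma 12** *Let $t\colon\mathbb N^2\to\mathbb N\cup\{\infty\}$ be such that "$t(e,x)\le y$" is decidable, and let $D_e=\{x\mid t(e,x)<\infty\}$. There is a $\{0,1\}$-valued partial recursive function $c$ such that $c(e,x)$ is defined exactly for $x\in D_e$ and the following holds for all $e$ and $i$. If $\varphi_i(x)=c(e,x)$ for almost all $x\in D_e$, then $\Phi_i(x)>t(e,x)$ for almost all $x\in D_e$.*

*Proof.* Fix $e$ and proceed by recursion on $x\in D_e$. A number is *cancelled at $x$* if it was attacked at some $y<x$ with $t(e,y)\le x$. At $x$ we *attack* the least $\langle i,k\rangle\le x$ that is not cancelled at $x$ and satisfies $\Phi_i(x)\le t(e,x)$. We then put $c(e,x)=1$ if $\varphi_i(x)=0$, and $c(e,x)=0$ otherwise. If there is nothing to attack, we put $c(e,x)=0$. The recursion calls only arguments $y<x$ with $t(e,y)\le x$. So it is effective and ends for each $x\in D_e$.

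A number attacked at $y$ is cancelled at all $x>\max\{y,t(e,y)\}$. Thus every number is attacked only finitely often.

Suppose that $\Phi_i(x)\le t(e,x)$ for infinitely many $x\in D_e$. Then every $\langle i,k\rangle$ is attacked at some point, since the attacks on smaller numbers eventually cease. Different $k$ use different arguments $x$, and at each of them $c(e,x)\ne\varphi_i(x)$. □

The following criterion for highness is a variant of the usual $\Sigma^0_2$ argument (cf. [7,11]). It allows the bound for a computation to use the results of all earlier ones.

**Lemma 13** *Let $h$ be a partial $A$-recursive function such that*

1. *$h(e,m)$ is defined whenever $\varphi_e(0),\dots,\varphi_e(m-1)$ are defined;*
2. *if $e\in Tot$, then $\Phi_e(m)\le h(e,m)$ for almost all $m$.*

*Then $A$ is high.*

*Proof.* We have
$$e\in Tot\iff\exists k\,\forall m\,\bigl[h(e,m)\text{ is defined}\ \Rightarrow\ \Phi_e(m)\le\max\{k,h(e,m)\}\bigr].$$
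The implication from left to right follows from (2). The converse follows from (1) by induction on $m$. The right side is $\Sigma^0_2$ relative to $A$, so Proposition 4(3) applies. □

Four of our five separating classes share a format. Let $Z\subseteq dom(\tau)$ be an infinite r.e. set. Choose a recursive sequence $z_0,z_1,\dots$ in $Z$ such that, with $s_m=\tau(z_m)+1$,
$$z_0<s_0<z_1<s_1<\cdots.$$
Define a deadline function $\theta\in\mathcal R$ by $\theta(z_m)=s_m$ and $\theta(x)=x$ for all other $x$.

A *block function* is a total function $f$ that satisfies $f(z_m)\in\{0,1\}$ for all $m$ and vanishes outside $\{z_m,s_m\mid m\in\mathbb N\}$. Its *block $m$* is the pair $(f(z_m),f(s_m))$. We call the first component the *bit* and the second the *mark*. Thus the mark arrives one step after the $\tau$-deadline of the bit.

A *word* is a finite sequence of blocks. Let $w$ be a word of length $m$ and let $b\in\{0,1\}$. We write $w*b$ for $f^{\tau(z_m)}$, where $f$ is any block function that starts with $w$ and has bit $b$ in block $m$. This sequence does not depend on the choice of $f$.

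Apply Lemma 12 with $t(e,z_m)=\Phi_e(m)$ and $t(e,x)=\infty$ for all other $x$, and write $c_e(m)=c(e,z_m)$. Then $c_e$ and $\varphi_e$ have the same domain. Moreover, for $e\in Tot$,
$$\varphi_i(z_m)=c_e(m)\text{ for almost all }m\quad\Longrightarrow\quad\Phi_i(z_m)>\Phi_e(m)\text{ for almost all }m.\tag{2}$$

**Lemma 14** *Let $(u_e)_{e\in\mathbb N}$ be a recursive sequence of words and let $\varepsilon\in\{0,1\}$. If $m\ge|u_e|$ and $\varphi_e(0),\dots,\varphi_e(m-1)$ are defined, let $w_{e,m}$ be the word $u_e$ followed by the blocks*
$$(c_e(k),\ \varepsilon\cdot\Phi_e(k)),\qquad|u_e|\le k<m.$$
*For $e\in Tot$, let $f_e$ be the block function that starts with every $w_{e,m}$. Suppose that $\mathcal S$ is a finite set of partial $A$-recursive strategies such that*

1. *whenever $w_{e,m}$ is defined, every $S\in\mathcal S$ meets $\tau$ on $w_{e,m}*0$ and on $w_{e,m}*1$;*
2. *for each $e\in Tot$, some $S\in\mathcal S$ learns $f_e$.*

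*Then $A$ is high.*

*Proof.* Put $h(e,m)=0$ for $m<|u_e|$, and otherwise
$$h(e,m)=\max\{\Phi_{S(w_{e,m}*b)}(z_m)\mid S\in\mathcal S,\ b\in\{0,1\}\}.$$
The sequence $w_{e,m}*b$ ends at the argument $\tau(z_m)$. By the first assumption, $h(e,m)$ is therefore defined whenever $\varphi_e(0),\dots,\varphi_e(m-1)$ are.

Let $e\in Tot$, and let $S\in\mathcal S$ learn $f_e$ with final hypothesis $i$. We have $f_e^{\tau(z_m)}=w_{e,m}*c_e(m)$ for $m\ge|u_e|$. So (2) gives $h(e,m)\ge\Phi_i(z_m)>\Phi_e(m)$ for almost all $m$. Now apply Lemma 13. □

### 4.3 Separations

Whenever $\sigma\not\le^*\tau$, we use $Z=\{x\mid\tau(x)<\sigma(x)\}$. This is an infinite r.e. subset of $dom(\tau)$, and it yields $\theta\le\sigma$.

The first class announces a running time one step too late. That idea comes from [2, Theorem 14].

**Lemma 15** *Let $\sigma\not\le^*\tau$. There is a class $\mathcal M\in\mathcal T\text{-}\mathcal{CONS}^\sigma$ that is a finite union of classes in $\mathcal P\text{-}\mathcal{CONS}^\tau[A]$ only if $A$ is high.*

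*Proof.* For a word $u$ and $e\in\mathbb N$, let $g_{u,e}$ be the following partial recursive function. It vanishes outside the block positions, its first blocks are given by $u$, and
$$g_{u,e}(z_m)=c_e(m),\qquad g_{u,e}(s_m)=\Phi_e(m)\qquad\text{for }m\ge|u|.$$
Let $\mathcal M=\{g_{u,e}\mid u\text{ is a word},\ e\in Tot\}$.

Given $f^n$, one can decide whether $g_{u,e}(x)=f(x)$ for all $x$ with $\theta(x)\le n$. Only the arguments $z_m$ and $s_m$ with $m\ge|u|$ and $s_m\le n$ need attention. For these, first test whether $\Phi_e(m)=f(s_m)$. If so, then $c_e(m)$ is defined and can be compared with $f(z_m)$.

Our strategy takes the least pair $(u,e)$ with code at most $n$ that passes this test, and outputs the canonical program for $g_{u,e}$. If there is no such pair, it outputs $aux(f^n)$. It meets $\theta$, and hence $\sigma$, on all inputs. Every pair with $g_{u,e}\ne f$ fails from some point on, so the strategy learns each $f\in\mathcal M$. Thus $\mathcal M\in\mathcal T\text{-}\mathcal{CONS}^\sigma$.

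Now let $\mathcal M$ be a finite union as stated, and take $\rho$ and $\mathcal S$ from Lemma 11. Choose a function in $\mathcal M$ that extends $\rho$, and let $u$ be an initial word of it with $s_{|u|-1}\ge|\rho|$. For every word $w$ extending $u$, both $w*0$ and $w*1$ extend $\rho$ and lie in $[\mathcal M]$. So Lemma 14 applies with $u_e=u$ and $\varepsilon=1$, since then $f_e=g_{u,e}$. □

A predicate cannot announce a running time in a single value. In the next three classes the marks are $0$ or $1$, and a mark $1$ revokes a self-description. The classes differ only in what is still promised about the block in which the revocation occurs. Self-describing classes were also used to separate the three models in [18] and in [2, Theorems 17 and 19].

Call a block *marked* if its mark is nonzero. Say that block $m$ is *governed by* $l$ if $l<m$, the blocks $l,\dots,m-1$ are unmarked, and either $l=0$ or block $l-1$ is marked. There is at most one such $l$, and it is determined by the blocks before $m$. A block that directly follows a marked block is not governed.

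- $\mathcal K_2$ is the class of all $\{0,1\}$-valued block functions $f$ with finitely many marked blocks such that $f(z_m)=\varphi_l(m)$ whenever an *unmarked* block $m$ is governed by $l$.
- $\mathcal K_1$ consists of those $f\in\mathcal K_2$ for which $\varphi_l(m)$ is defined whenever a *marked* block $m$ is governed by $l$.
- $\mathcal K_0$ consists of those $f\in\mathcal K_2$ for which $f(z_m)=\varphi_l(m)$ whenever a *marked* block $m$ is governed by $l$.

Almost all blocks of a function in $\mathcal K_2$ are unmarked and governed by the same $l$. Hence $\mathcal K_0\subseteq\mathcal K_1\subseteq\mathcal K_2\subseteq\mathcal R_{\{0,1\}}$. If $l$ is a program for the zero function, then the function with blocks $(0,1)^l(0,0)^\infty$ lies in $\mathcal K_0$. So the classes are nonempty.

**Lemma 16** *We have $\mathcal K_2\in\mathcal R\text{-}\mathcal{CONS}^{\theta}$, $\mathcal K_1\in\mathcal P\text{-}\mathcal{CONS}^{id}$ and $\mathcal K_0\in\mathcal R\text{-}\mathcal{CONS}^{id}$.*

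*Proof.* Choose $p\in\mathcal R$ such that $\varphi_{p(l)}(z_k)=\varphi_l(k)$ for all $k$, and $\varphi_{p(l)}$ vanishes at all other arguments. On input $f^n$, let $m$ be least with $s_m>n$. Put $H(f^n)=pat(f^{s_l},p(l))$ if block $m$ is governed by $l$, and $H(f^n)=aux(f^n)$ if it is not governed. The strategy $H$ is total and recursive, and it learns every $f\in\mathcal K_2$.

Let $f\in\mathcal K_2$. If block $m$ is not governed, then $H(f^n)$ is correct at all $x\le n$. Suppose that it is governed by $l$. The blocks strictly between $l$ and $m$ are unmarked and governed by $l$. So $H(f^n)$ is correct at every $x\le n$, except possibly at $z_m$. Since $\theta(z_m)=s_m>n$, the strategy $H$ meets $\theta$ on $f^n$.

If $f\in\mathcal K_0$, then $H(f^n)$ is correct at $z_m$, too.

If $f\in\mathcal K_1$, then the program $H(f^n)$ at least halts at $z_m$. A partial strategy can therefore run it on all $x\le n$ and replace it by $aux(f^n)$ if an error is found. No replacement occurs after $H$ has converged. □

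**Lemma 17** *Let $j\in\{0,1,2\}$ and $\rho\in[\mathcal K_j]$. There is a word $v$ such that the following holds for all $l\ge|v|$, where $v_l=v\,(0,1)^{l-|v|}\,(0,0)$.*

1. *If $\varphi_l\in\mathcal R_{\{0,1\}}$, then the block function $F_l$ that starts with $v_l$ and continues with the blocks $(\varphi_l(k),0)$, $k>l$, lies in $\mathcal K_j$ and extends $\rho$.*
2. *Let $m>l$, let $\varphi_l(k)\in\{0,1\}$ for $l<k<m$, and let*
$$w=v_l\,(\varphi_l(l+1),0)\cdots(\varphi_l(m-1),0).$$
*Suppose that $j=2$, or that $j=1$ and $\varphi_l(m)$ is defined. Then $w*0$ and $w*1$ lie in $[\mathcal K_j]$ and extend $\rho$.*

*Proof.* Take $f\in\mathcal K_j$ extending $\rho$, and choose $r$ such that $z_r\ge|\rho|$ and block $r$ of $f$ is unmarked. Let $v$ consist of the blocks $0,\dots,r-1$ of $f$, followed by $(f(z_r),1)$. Block $r$ was unmarked in $f$, so after marking it satisfies even the condition of $\mathcal K_0$. Thus all blocks of $v$ satisfy the conditions of $\mathcal K_j$.

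The blocks $|v|,\dots,l$ of $v_l$ follow marked blocks and so are not governed. All later blocks of $F_l$ are unmarked and governed by $l$. This proves (1).

For (2), let $b\in\{0,1\}$. All blocks of the word $w\,(b,1)$ satisfy the conditions of $\mathcal K_j$, and the last one is marked. So this word can be completed to a member of $\mathcal K_j$ as in (1), using a sufficiently large program for the zero function. □

**Lemma 18**

1. *If $\mathcal K_2$ is a finite union of classes in $\mathcal P\text{-}\mathcal{CONS}^\tau[A]$, then $A$ is high.*
2. *If $\mathcal K_0$ is a finite union of classes in $\mathcal T\text{-}\mathcal{CONS}^\tau[A]$, then $A$ is high.*
3. *If $\mathcal K_1$ is a finite union of classes in $\mathcal R\text{-}\mathcal{CONS}^\tau[A]$, then $A$ is high or has PA degree.*

*Proof.* In each case take $\rho$ and $\mathcal S$ from Lemma 11, and then $v$ from Lemma 17.

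For (1) and (2), use the s-m-n theorem and padding to compute from $e$ a number $l(e)\ge|v|$ with $\varphi_{l(e)}=c_e$. We apply Lemma 14 with $u_e=v_{l(e)}$ and $\varepsilon=0$. Then $f_e=F_{l(e)}$ for $e\in Tot$, so its second assumption follows from Lemmas 17(1) and 11(2). In case (1), its first assumption follows from Lemmas 17(2) and 11(1). In case (2), it holds because the strategies meet $\tau$ on all inputs.

For (3), all strategies in $\mathcal S$ are total. Given $S\in\mathcal S$, a number $i$ and a word $u$, we define a predicate $G=G_{S,i,u}$ together with words $w_m$, $m\ge|u|$. Put $G(m)=0$ for $m<|u|$, and put $w_{|u|}=u$. For $m\ge|u|$ let
$$G(m)=\begin{cases}0,&\text{if }S(w_m*0)=i,\\1,&\text{otherwise,}\end{cases}\qquad w_{m+1}=w_m\,(G(m),0).$$
These predicates are total and uniformly $A$-recursive.

Let $g\in\mathcal R_{\{0,1\}}$, and choose $l\ge|v|$ with $\varphi_l=g$. Some $S\in\mathcal S$ learns $F_l$, say with final hypothesis $i$. Let $u$ be an initial word of $F_l$ such that $|u|>l$ and $S(F_l^n)=i$ for all $n\ge z_{|u|}$. We show by induction on $m\ge|u|$ that $w_m$ is an initial word of $F_l$ and that $G(m)=g(m)$. Assume the former for $m$.

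*Case 1.* $g(m)=0$.

Then $w_m*0=F_l^{\tau(z_m)}$. So $S(w_m*0)=i$ and $G(m)=0$.

*Case 2.* $g(m)=1$.

By Lemmas 17(2) and 11(1), $S$ meets $\tau$ on $w_m*0$. So the program $S(w_m*0)$ has value $0$ at $z_m$, whereas $\varphi_i(z_m)=1$. Hence $S(w_m*0)\ne i$ and $G(m)=1$.

In both cases $w_{m+1}$ is again an initial word of $F_l$, which completes the induction.

Consequently, the $\{0,1\}$-valued finite variants of the predicates $G_{S,i,u}$ form a uniformly $A$-recursive sequence that contains all recursive predicates. Proposition 4(4) finishes the proof. □

The last class handles $\mathcal T$-consistent learning of predicates. The block format is not available here, because $dom(\tau)\setminus dom(\sigma)$ may be infinite without having an infinite r.e. subset.

**Lemma 19** *Let $dom(\tau)\setminus dom(\sigma)$ be infinite. There is a class $\mathcal N\subseteq\mathcal R_{\{0,1\}}$ in $\mathcal T\text{-}\mathcal{CONS}^\sigma$ that is a finite union of classes in $\mathcal P\text{-}\mathcal{CONS}^\tau[A]$ only if $A$ is high.*

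*Proof.* Let $E$ be the set of even numbers or the set of odd numbers, chosen so that it contains infinitely many elements of $dom(\tau)\setminus dom(\sigma)$. Let $\pi\in\mathcal R$ take every value infinitely often on $\mathbb N\setminus E$. Apply Lemma 12 to
$$t(e,x)=\begin{cases}\min\{\sigma(x),\ \max_{y\le x}\Phi_e(y)\},&\text{if }x\in E,\\ \infty,&\text{otherwise.}\end{cases}$$
With the resulting $c$, put $g_e(x)=c(e,x)$ for $x\in E$ and $g_e(x)=0$ otherwise. For every $e$, the function $g_e$ is defined on all of $dom(\sigma)$. It is total if $e\in Tot$.

Let $\mathcal N$ consist of all predicates $f$ for which there is an $l\notin E$ such that $f(l)=1$, $\pi(l)\in Tot$, and $f(x)=g_{\pi(l)}(x)$ for all $x>l$. This $l$ is the largest number outside $E$ at which $f$ is $1$. By the choice of $\pi$, every nonempty binary sequence lies in $[\mathcal N]$.

On input $f^n$, look for the largest $l\le n$ outside $E$ with $f(l)=1$. If it exists, test whether $g_{\pi(l)}(x)=f(x)$ for all $x>l$ with $\sigma(x)\le n$. The test always ends. If it succeeds, output $pat(f^l,i)$, where $i$ is the canonical program for $g_{\pi(l)}$. In all other cases output $aux(f^n)$. This strategy witnesses $\mathcal N\in\mathcal T\text{-}\mathcal{CONS}^\sigma$.

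Now let $\mathcal N$ be a finite union as stated, and take $\rho$ and $\mathcal S$ from Lemma 11. Let $V=\{x\in E\cap dom(\tau)\mid x\ge|\rho|\}$. The partial $A$-recursive function
$$h_0(x)=\max\{\Phi_{S(\beta)}(x)\mid S\in\mathcal S,\ \beta\in\{0,1\}^{\tau(x)+1}\text{ extends }\rho\}$$
is defined on $V$.

Let $e\in Tot$. Some $f\in\mathcal N$ extends $\rho$ and agrees with $g_e$ almost everywhere. It is learned by some $S\in\mathcal S$, say with final hypothesis $i$. Lemma 12 gives
$$h_0(x)\ge\Phi_i(x)>t(e,x)\quad\text{for almost all }x\in V.\tag{3}$$

The set $\{x\in V\mid h_0(x)<\sigma(x)\}$ does not depend on $e$ and is r.e. relative to $A$. It is infinite, since it contains $V\setminus dom(\sigma)$. Choose an $A$-recursive sequence $y_0<y_1<\cdots$ in it. For $e\in Tot$ and almost all $m$, (3) yields $t(e,y_m)<h_0(y_m)<\sigma(y_m)$. The minimum defining $t(e,y_m)$ is then attained by its second term. Since $y_m\ge m$, we get $\Phi_e(m)\le t(e,y_m)<h_0(y_m)$. So Lemma 13 applies to $h(e,m)=h_0(y_m)$. □

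*Proof of Theorems 8 and 9.* In both theorems, (1) trivially implies (2), and (3) implies (1) by Lemma 10. So assume (2), and suppose that $dom(\tau)$ is infinite and $A$ is not high.

First consider Theorem 9 with $X=\mathcal T$. Lemma 19 gives $dom(\tau)\subseteq^*dom(\sigma)$, as required.

In the remaining cases we first show $\sigma\le^*\tau$. For Theorem 8, this follows from Lemma 15, since $\mathcal T\text{-}\mathcal{CONS}^\sigma\subseteq X\text{-}\mathcal{CONS}^\sigma$. For Theorem 9 with $X\ge\mathcal R$, suppose that $\sigma\not\le^*\tau$ and build $\mathcal K_2$ from $Z=\{x\mid\tau(x)<\sigma(x)\}$. Then $\theta\le\sigma$, so $\mathcal K_2\in X\text{-}\mathcal{CONS}^\sigma$ by Lemma 16. This contradicts Lemma 18(1).

If $X\le Y$, we have obtained (c). Let $X>Y$, and build $\mathcal K_0$ and $\mathcal K_1$ from $Z=dom(\tau)$. Since $X\ge\mathcal R$ and $id\le\sigma$, Lemma 16 gives $\mathcal K_0\in X\text{-}\mathcal{CONS}^\sigma$. So Lemma 18(2) excludes $Y=\mathcal T$. Hence $Y=\mathcal R$ and $X=\mathcal P$. Now $\mathcal K_1\in X\text{-}\mathcal{CONS}^\sigma$, and by Lemma 18(3) the set $A$ has PA degree. This is (d). Since $\mathcal K_0$ and $\mathcal K_1$ consist of predicates, the argument serves both theorems. □

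### 4.4 Consequences

For constant delays and $A=\emptyset$, Theorem 8 yields Theorems 14(1), 17 and 19 and Corollaries 15, 16, 18 and 20 of [2]. In the notation of that paper, Theorems 8 and 9 strengthen them as follows.

**Corollary 20** *For all $\delta\in\mathbb N$ and $A\subseteq\mathbb N$ we have:*

1. *$\mathcal T\text{-}\mathcal{CONS}^{\delta+1}\subseteq\mathcal{CONS}^\delta[A]$ if and only if $A$ is high.*
2. *$\mathcal R\text{-}\mathcal{CONS}\subseteq\mathcal T\text{-}\mathcal{CONS}^\delta[A]$ if and only if $A$ is high.*
3. *$\mathcal{CONS}\subseteq\mathcal R\text{-}\mathcal{CONS}^\delta[A]$ if and only if $A$ is high or has PA degree.*
4. *If $A$ is not high, then $\mathcal R\text{-}\mathcal{CONS}^{\delta+1}\setminus\mathcal{CONS}^\delta[A]$ contains a class of predicates.*

By [2, Theorem 14(3)], the hierarchy $\mathcal T\text{-}\mathcal{CONS}^\delta$ collapses on predicates. Assertion (4) shows that the other two hierarchies do not. We can also read off the entire order of the types.

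**Corollary 21** *Let $X\in\{\mathcal T,\mathcal R,\mathcal P\}$.*

1. *$X\text{-}\mathcal{CONS}^\sigma\subseteq X\text{-}\mathcal{CONS}^\tau$ if and only if $\sigma\le^*\tau$.*
2. *The types $X\text{-}\mathcal{CONS}^\tau$ that lie between the levels $\delta$ and $\delta+1$, both included, form a copy of the Boolean algebra of recursive sets modulo finite sets.*
3. *Restricted to predicates, the types $\mathcal T\text{-}\mathcal{CONS}^\tau$ are ordered dually to the lattice of r.e. sets modulo finite sets.*

*Proof.* If $dom(\tau)$ is finite, then $\sigma\le^*\tau$ and $dom(\tau)\subseteq^*dom(\sigma)$ hold for every $\sigma$. So (1) follows from Theorem 8. Likewise (3) follows from Theorem 9, because the domains of deadline functions are exactly the r.e. sets. Finally, $id+\delta\le^*\tau\le^*id+\delta+1$ holds if and only if $\tau$ agrees almost everywhere with $id+\delta+\chi$ for some $\chi\in\mathcal R_{\{0,1\}}$. So (2) follows from (1). □

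## 5 Coherence and Consistency

A coherent learner with $\delta$-delay is tested once on each datum, exactly $\delta$ steps after its arrival. We now allow any recursive pattern of tests. A datum may be tested many times, once, or never, and the data may be tested in any order.

**Definition 22** *A* schedule *is a recursive set $C\subseteq\{(x,n)\mid x\le n\}$. A strategy $S$* meets $C$ on $f^n$ *if $S(f^n)$ is defined and is correct for $f$ at every $x$ with $(x,n)\in C$. The types $X\text{-}\mathcal{COH}^C[A]$ are obtained from Definition 3 by replacing $\tau$ with $C$. We set*
$$\tau_C(x)=\min\{n\mid(x,n)\in C\},\qquad\text{where }\min\emptyset=\infty.$$

Note that $\tau_C$ is a deadline function. The schedule $\{(x,x+\delta)\mid x\in\mathbb N\}$ gives coherent learning with $\delta$-delay. The patching argument of [2, Theorem 22] extends to all schedules.

**Theorem 23** *For every schedule $C$, every $X\in\{\mathcal T,\mathcal R,\mathcal P\}$ and every $A\subseteq\mathbb N$,*
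$$X\text{-}\mathcal{COH}^C[A]=X\text{-}\mathcal{CONS}^{\tau_C}[A].$$
*Consequently, Theorems 8 and 9 hold for $X\text{-}\mathcal{COH}^C$ and $Y\text{-}\mathcal{COH}^D[A]$ with $\sigma=\tau_C$ and $\tau=\tau_D$, for all schedules $C$ and $D$.*

*Proof.* If $(x,n)\in C$, then $\tau_C(x)\le n$. So a strategy that meets $\tau_C$ on $f^n$ also meets $C$ there.

Conversely, let $S$ witness $\mathcal U\in X\text{-}\mathcal{COH}^C[A]$, and form $S'$ as in Lemma 5 with $k=0$. Then $S'$ is partial $A$-recursive, learns every $f\in\mathcal U$, and is total if $S$ is. Suppose that $S$ meets $C$ on $f^0,\dots,f^n$, and let $j=\tau_C(x)\le n$. Then $x\le j$ and $S(f^j)$ is correct at $x$. By Lemma 5, so is $S'(f^n)$. Hence $S'$ meets $\tau_C$ on $[\mathcal U]$, and on all inputs if $X=\mathcal T$. □

In particular, two schedules give the same learning power without an oracle if and only if their first testing times agree for almost all data. A schedule allows all of $\mathcal{LIM}$ to be learned if and only if it tests only finitely many data.

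## 6 Conclusions and Future Work

We have determined for which oracles $A$ the inclusion $X\text{-}\mathcal{CONS}^\sigma\subseteq Y\text{-}\mathcal{CONS}^\tau[A]$ holds. Let $dom(\tau)$ be infinite. If $\sigma\not\le^*\tau$, these are exactly the high oracles, whatever $X$ and $Y$ are. For $\sigma\le^*\tau$ the answer is given in Figure 1. The same answers hold for finite unions and for coherent learning.

| | $Y=\mathcal T$ | $Y=\mathcal R$ | $Y=\mathcal P$ |
|---|---|---|---|
| $X=\mathcal T$ | all | all | all |
| $X=\mathcal R$ | high | all | all |
| $X=\mathcal P$ | high | high or PA | all |

Fig. 1. The oracles that yield the inclusion when $\sigma\le^*\tau$ and $dom(\tau)$ is infinite

Thus the step from total to partial strategies is the only one that an oracle can compensate without making all of $\mathcal R$ learnable. Theorem 7 describes the same step in terms of complexity. Total strategies correspond to complexity bounds that may be partial, but are under recursive control wherever two functions part.

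Some questions remain. The proof of Theorem 7 uses that the deadlines are finite and nondecreasing, and a characterization for arbitrary deadline functions would be of interest. It is also natural to ask which oracles compensate for a shorter countdown in the ordinal delays of Case and Kötzing [6]. Our separating functions are built without access to the oracle, so they cannot simply imitate a countdown computed from it. Finally, one may equip both sides of the inclusion with oracles.

## References

[1] L. M. Adleman and M. Blum. Inductive inference and unsolvability. *J. Symbolic Logic*, 56(3):891–900, 1991.

[2] Y. Akama and T. Zeugmann. Consistent and coherent learning with δ-delay. *Inform. Comput.*, 206(11):1362–1374, 2008.

[3] J. M. Barzdin. Inductive inference of automata, functions and programs. In *Proc. International Congress of Mathematicians, Vancouver*, pages 455–460, 1974.

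[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Inform. Control*, 28(2):125–155, 1975.

[5] M. Blum. A machine-independent theory of the complexity of recursive functions. *J. ACM*, 14(2):322–336, 1967.

[6] J. Case and T. Kötzing. Dynamically delayed postdictive completeness and consistency in learning. In *Algorithmic Learning Theory (ALT 2008)*, pages 389–403. Springer, 2008.

[7] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, and F. Stephan. Extremes in the degrees of inferability. *Ann. Pure Appl. Logic*, 66(3):231–276, 1994.

[8] Z. Gao and F. Stephan. Confident and consistent partial learning of recursive functions. *Theoret. Comput. Sci.*, 558:5–17, 2014.

[9] E. M. Gold. Language identification in the limit. *Inform. Control*, 10(5):447–474, 1967.

[10] K. P. Jantke and H.-R. Beick. Combining postulates of naturalness in inductive inference. *Elektronische Informationsverarbeitung und Kybernetik*, 17(8/9):465–484, 1981.

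[11] C. G. Jockusch, Jr. Degrees in which the recursive sets are uniformly recursive. *Canad. J. Math.*, 24(6):1092–1099, 1972.

[12] C. G. Jockusch, Jr. and R. I. Soare. $\Pi^0_1$ classes and degrees of theories. *Trans. Amer. Math. Soc.*, 173:33–56, 1972.

[13] D. A. Martin. Classes of recursively enumerable sets and degrees of unsolvability. *Z. Math. Logik Grundlagen Math.*, 12:295–310, 1966.

[14] M. O. Rabin. Degree of difficulty of computing a function and a partial ordering of recursive sets. Technical Report 2, Hebrew University, Jerusalem, 1960.

[15] H. Rogers, Jr. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[16] R. Wiehagen. *Zur Theorie der Algorithmischen Erkennung*. Dissertation B, Humboldt-Universität zu Berlin, 1978.

[17] R. Wiehagen and W. Liepe. Charakteristische Eigenschaften von erkennbaren Klassen rekursiver Funktionen. *Elektronische Informationsverarbeitung und Kybernetik*, 12(8/9):421–438, 1976.

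[18] R. Wiehagen and T. Zeugmann. Learning and consistency. In *Algorithmic Learning for Knowledge-Based Systems*, volume 961 of *Lecture Notes in Artificial Intelligence*, pages 1–24. Springer, 1995.

[19] T. Zeugmann. On the interplay between inductive inference of recursive functions, complexity theory and recursive numberings. In *Computability in Europe (CiE 2020)*. Springer, 2020.

[20] T. Zeugmann and S. Zilles. Learning recursive functions: A survey. *Theoret. Comput. Sci.*, 397:4–56, 2008.
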